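# Differentially Private Inference for Weighted Average Treatment Effects without Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treated and control groups overlap poorly, propensity score weighting depends heavily on a few participants, and differential privacy requires hiding them. We study how short a valid private confidence interval can be when outcomes are binary and nothing is assumed about overlap. For any propensity score model of dimension $d$, we construct an $\epsilon$-differentially private interval that has finite-sample coverage and chooses its own trimming level. At every distribution in the model, its length is at most, up to logarithms, the sampling error plus the share of the target population represented by the $d+1/\epsilon$ most heavily weighted participants. The sampling and privacy terms are necessary at every distribution with nondegenerate outcomes. The term in $d$ is necessary for some models. The construction is computationally inefficient, and under cryptographic assumptions this is unavoidable. In one model, polynomial-time private intervals need nearly $d/\epsilon$ records, although about $d+1/\epsilon$ suffice statistically.

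*Keywords:* Causal; Confidence interval; Positivity; Privacy; Trimming.

## 1 Introduction

Observational studies of sensitive outcomes often compare groups that overlap poorly. Suppose a drug is almost never prescribed to frail patients. The few frail patients who received it then stand in for all the others, and a weighted estimate of its effect can turn on whether one of them recovered. Differential privacy (Dwork et al., 2006) forbids such dependence. Some information must be given up, and the question is how much.

Guha and Reiter (2024) construct private intervals for weighted average treatment effects and meet two obstacles. First, one record can move the fitted propensity model and hence every weight. They therefore fit the model separately on $M$ disjoint subsets. With $p$ covariates each subset needs at least $p$ records, so the added noise is at least of order $p/(n\epsilon)$. Second, the weights are unbounded, so they truncate the scores at a level $a$ fixed in advance. Both $M$ and $a$ are left to rules of thumb, and a fixed $a$ can leave a bias that does not shrink with $n$.

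Other private methods also bound the weights in advance. Lee et al. (2019) and Ohnishi and Awan (2024) weight by a privately fitted propensity model. Stewardson et al. (2026) clip such weights at a fixed level, or drop sparse propensity blocks. Lebeda et al. (2025) allow arbitrary nuisance learners and give asymptotic intervals, assuming scores bounded away from zero and one. Without privacy, limited overlap is studied by Crump et al. (2009), Khan and Tamer (2010), Ma and Wang (2020) and Armstrong and Kolesár (2021). With known scores, private weighting is heavy-tailed mean estimation (Barber and Duchi, 2014; Kamath et al., 2020). We know of no optimality theory for private inference with estimated scores and unrestricted overlap.

In this article, we supply one. Let $\sigma$ denote the sampling error, and let $\rho(\lambda)$ denote the share of the target population represented by the $\lambda$ most heavily weighted units. Both are defined in (1). Our main result, Theorem 3.6, gives a private interval that is valid under every pattern of overlap and has length at most
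$$C\log^5 n\,\{\sigma+\rho(d)+\rho(1/\epsilon)\}.$$
It requires no outcome model and no condition on the covariates. We show that each of the three terms is needed. We also show that poor overlap creates a computational price of privacy, including for logistic regression.

Several ingredients are borrowed. Correcting a fitted propensity model by cross-sample balancing weights is due to Wang and Shah (2024) and, for general classes, Gu (2026), whose penalized imbalance criterion we use. Thinning one arm to shift the odds is case-control sampling (see Fithian and Hastie, 2014). Bounding the contribution of a trimmed population follows Manski (1990) and Susmann et al. (2025). Reducing sensitivity by optimizing over subsets follows Cummings and Durfee (2020) and Linder et al. (2025). The main new tool is Theorem 3.3, which makes balancing weights for an arbitrary class stable under deletion of records.

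Section 2 fixes notation. Section 3 builds and analyzes the interval. Section 4 proves the statistical and computational lower bounds. Section 5 applies the results to the choice of trimming level and target population. Section 6 discusses limitations, and Section 7 contains the longer proofs.

## 2 Review of Weighted Treatment Effects and Differential Privacy

Throughout, $n\ge 8$, $0<\epsilon\le1$ and $L=\lceil\log_2 n\rceil$. The letter $C$ denotes universal constants that may change between lines.

### 2.1 Weighted Effects without Overlap

We observe $n$ independent copies of $(x,z,y)$, with covariates $x$, treatment $z\in\{0,1\}$ and outcome $y=y(z)\in\{0,1\}$. The potential outcomes are independent of $z$ given $x$. Write $\mu_z(x)=E[y(z)\mid x]$ and $e=e(x)=P(z=1\mid x)$. We allow $e$ to approach or equal zero and one.

For a tilting function $t=t(e)$, the weighted average treatment effect (WATE) is
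$$\tau=\theta/\kappa,\qquad \theta=E[t(\mu_1-\mu_0)],\qquad \kappa=E[t]>0 .$$
Let $W=t/e+t/(1-e)$ be the sum of the treated and control weights. We consider four target populations. In each, $W$ takes values in $[1,\infty]$, and $t=We(1-e)$ wherever $W$ is finite.

| Target population | $t$ | $W$ |
|---|---|---|
| Everyone (ATE) | $1$ | $1/\{e(1-e)\}$ |
| Treated (ATT) | $e$ | $1/(1-e)$ |
| Controls (ATC) | $1-e$ | $1/e$ |
| Overlap (ATO) | $e(1-e)$ | $1$ |

A propensity model is a class $\mathcal E$ of functions into $[0,1]$. It has *dimension at most* $d$, where $d\ge\log n$, if its restriction to any $n$ points has a sup-norm $n^{-2}$-net with at most $\exp(d)$ elements. A class of pseudo-dimension $p\le n$ has dimension at most $4p\log n$ (Anthony and Bartlett, 1999, Theorem 12.2). This includes logistic regression on $p$ arbitrary covariates. Classes are assumed pointwise separable, so that suprema and near-minimizers can be taken measurable.

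Let $\mathcal P(\mathcal E)$ contain all distributions as above with $e\in\mathcal E$. An interval is *valid* on a set of distributions if it covers $\tau$ with probability at least $0.95$ under each of them.

With $h$ ranging over functions of $x$ with values in $[0,1]$, define
$$\sigma=\sup\Big\{\frac{E[th]}{\kappa}: nE[e(1-e)h^2]\le1\Big\},\qquad 
\rho(\lambda)=\sup\Big\{\frac{E[th]}{\kappa}: nE[e(1-e)h]\le\lambda\Big\}.\tag{1}$$
The quantity $e(1-e)$ is within a factor two of the probability of the rarer treatment. Thus $\rho(\lambda)$ is essentially the largest share of the target population in a region where only $\lambda$ units of the rarer arm are expected. The function $\rho$ is nonnegative and concave, hence subadditive.

These quantities describe the best possible trimming. For $0<a\le1$, let
$$b(a)=E[t\,1(W\ge1/a)],\qquad v(a)=E[tW\,1(W<1/a)],$$
$$R(\lambda)=\frac1\kappa\inf_a\Big\{b(a)+\sqrt{v(a)/n}+\frac{\lambda}{na}\Big\}.$$

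**Lemma 2.1.** *For $\lambda\ge1$, we have $\max\{\sigma,\rho(\lambda)\}\le R(\lambda)$ and $\min\{1,R(\lambda)\}\le4\max\{\sigma,\rho(\lambda)\}$.*

The proof is in Section 7.1.

### 2.2 Differential Privacy

An algorithm is $\epsilon$-differentially private ($\epsilon$-DP) if replacing one record multiplies the probability of any output event by at most $\exp(\epsilon)$. If such a replacement changes a statistic by at most $\Delta$, adding Laplace noise of scale $\Delta/\epsilon$ makes it $\epsilon$-DP. Budgets add over releases, and post-processing costs nothing.

We also use a standard consequence. Let two laws for a single record be within total variation distance $\zeta$. Then the output laws of an $\epsilon$-DP algorithm on $n$ independent records are within total variation distance
$$2n\epsilon\zeta.\tag{2}$$
To see this, couple the samples so that $n\zeta$ records differ on average. Each differing record costs at most $\exp(\epsilon)-1\le2\epsilon$.

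## 3 Differentially Private Interval Estimation of the WATE

The construction has three steps. We (i) build balancing weights that move little when records are deleted, (ii) use them to estimate a bounded weighted sum with small global sensitivity, and (iii) reduce unbounded weights to bounded ones by thinning, one propensity band at a time.

### 3.1 Stable Balancing Weights

The first two steps concern an auxiliary problem with at most $n$ records $(x_i,z_i,u_i,r_i)$. The $x_i$ are fixed, $u_i\in[0,1]$ and $z_i,r_i\in\{0,1\}$.

Say that a class has *size at most* $D$ if, on any $n$ points, it has a sup-norm $(D/n)$-net with at most $\exp(D)$ elements. Let $\mathcal F$ be a class of functions into $[0,1]$ of size at most $d$, where $d\ge\log n$. Let $w:\mathbb R\to[0,1]$ satisfy $|w'|,|w''|\le1$. Statements about accuracy use two assumptions.

**(A1)** The triples $(z_i,u_i,r_i)$ are independent, and $r_i$ is a fair coin independent of $(z_i,u_i)$.

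**(A2)** $P(z_i=1)=\eta(x_i)$ for some $\eta\in\mathcal F$.

Write $m_i^*=E[u_i]$, $\eta_i=\eta(x_i)$ and $\xi_i=z_i-\eta_i$. We aim to estimate $\sum_i m_i^*w(\eta_i)$. Let $S=\{i:r_i=0\}$ and $T=\{i:r_i=1\}$. Inner products and norms are unnormalized sums over $T$, and functions are identified with their values at the $x_i$. Put $\mathcal B=[-2,2]^T$.

**Lemma 3.1.** *Assume (A1) and (A2). Let $\mathcal G$ be a class of functions into $[-1,1]$ of size at most $D$, where $D\ge\log n$, and let $0<c\le1$. With probability at least $1-2/n^2$,*
$$\Big|\sum_{i\in S}u_ig(x_i)-\langle m^*,g\rangle\Big|\le c\|g\|^2+16D/c\quad\text{for all }g\in\mathcal G .$$
*The same statement holds for $|\langle\xi,mg\rangle|$, where $m\in\mathcal B$ is any function of the coins and the records in $S$.*

The proof is in Section 7.2.

We want weights $m\in\mathcal B$ with $\langle m,g\rangle\approx\sum_S u_ig(x_i)$ for every $g$ in
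$$\mathcal G_0=\{w(f)-w(f'):f,f'\in\mathcal F\}.$$
Enforcing this with a large penalty would magnify the influence of each record. We instead magnify the test functions while keeping them bounded. For $g,g'\in[-1,1]$, with positive and negative parts $g_\pm,g'_\pm$, define
$$g\oplus g'=g+g'-g_+g'_++g_-g'_- ,\qquad \mathcal G_{s+1}=\{g\oplus g':g,g'\in\mathcal G_s\}.$$
The operation $\oplus$ maps into $[-1,1]$, is 1-Lipschitz in each argument, and satisfies $|g\oplus g'|\le|g+g'|$. Hence $\mathcal G_s$ has size at most $2^{s+1}d$. Define the unobserved imbalance
$$N_s(m,\gamma)=\sup_{g\in\mathcal G_s}\{\langle g,m^*-m\rangle-\gamma\|g\|^2\}.$$

**Lemma 3.2.** *For $m\in\mathcal B$, $0\le\gamma\le1/2$ and $\omega\ge0$,*
$$\min_{m'\in\mathcal B}\{N_s(m',\gamma+4\omega)+\omega\|m'-m\|^2\}\le\tfrac12N_{s+1}(m,\gamma).$$

*Proof.* Replace the supremum in $N_s$ by a supremum over finitely supported laws on $\mathcal G_s$. The objective is affine in the law, and convex and continuous in $m'$ on the compact convex set $\mathcal B$. By the minimax theorem, it suffices to exhibit a suitable $m'$ for each law.

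Let $g,g'$ be independent draws from the law. Work at one coordinate, and write $\bar g=Eg$, $A=E|g|$ and $Q=Eg^2$. Set
$$m'=m+\tfrac A2\{2\,\mathrm{sign}(\bar g)-m\}\in[-2,2].$$
Then $(m'-m)^2\le4A^2\le4Q$. Also $E[g\oplus g']=2\bar g-(Eg_+)^2+(Eg_-)^2=(2-A)\bar g$. Since $|m^*|\le1$ and $A\ge|\bar g|$,
$$2\bar g(m^*-m')=(2-A)\bar g(m^*-m)+A(\bar gm^*-2|\bar g|)\le E[g\oplus g'](m^*-m)-\bar g^2 .$$
Finally, $\gamma E(g\oplus g')^2\le\gamma E(g+g')^2\le2\gamma Q+\bar g^2$. Together these give
$$\bar g(m^*-m')-(\gamma+4\omega)Q+\omega(m'-m)^2\le\tfrac12E\{(g\oplus g')(m^*-m)-\gamma(g\oplus g')^2\}.$$
Summing over coordinates proves the claim. ∎

Now fix $\omega=1/(24L)$ and $\gamma_s=1/2-6\omega s$. The observed imbalance is
$$\Pi_s(m)=\sup_{g\in\mathcal G_s}\Big\{\sum_{i\in S}u_ig(x_i)-\langle m,g\rangle-\gamma_s\|g\|^2\Big\}.$$
Starting from $m^{(L)}=0$, compute
$$m^{(s)}=\operatorname*{argmin}_{m\in\mathcal B}\{\Pi_s(m)+\omega\|m-m^{(s+1)}\|^2\},\qquad s=L-1,\dots,0 .\tag{3}$$
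Let $\hat m=m^{(0)}$. For a subset $I$ of the records, let $\hat m_I$ be the result of running (3) on $I$ alone, extended by zero to all of $T$.

**Theorem 3.3.** *(i) For every dataset and every $I$ omitting $k$ records, $\|\hat m-\hat m_I\|\le12L\sqrt k$.*

*(ii) Under (A1) and (A2), with probability at least $1-CL/n^2$,*
$$\Big|\sum_{i\in S}u_ig(x_i)-\langle\hat m,g\rangle\Big|\le\tfrac12\|g\|^2+CL^2d\quad\text{for all }g\in\mathcal G_0 .$$

*Proof.* (i) View the criterion computed from $I$ as a convex function on $\mathcal B$. It differs from $\Pi_s$ by at most $3k$ everywhere, and its iterates stay zero on the deleted coordinates. Let $p,p'$ be the two iterates at level $s$, and $q,q'$ those at level $s+1$. Adding the two strong convexity inequalities gives
$$2\omega\|p-p'\|^2\le6k+2\omega\langle p-p',q-q'\rangle .$$
Hence $\|p-p'\|^2\le\|q-q'\|^2+6k/\omega$. After $L$ steps the squared distance is at most $144L^2k$.

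(ii) Apply Lemma 3.1 to $\mathcal G_0,\dots,\mathcal G_L$ with $c=\omega$, and put $B=32d/\omega$. For all $s$ and $m$,
$$N_s(m,\gamma_s+\omega)-2^sB\le\Pi_s(m)\le N_s(m,\gamma_s-\omega)+2^sB .$$
Since $\gamma_s-\omega=(\gamma_{s+1}+\omega)+4\omega$, definition (3) and Lemma 3.2 give
$$\Pi_s(m^{(s)})\le\tfrac12N_{s+1}(m^{(s+1)},\gamma_{s+1}+\omega)+2^sB\le\tfrac12\Pi_{s+1}(m^{(s+1)})+2^{s+1}B .$$
Divide by $2^s$ and iterate. As $\Pi_L(0)\le n\le2^L$, we get $\Pi_0(\hat m)\le1+2LB\le CL^2d$. The class $\mathcal G_0$ is symmetric, so the two-sided bound follows. ∎

### 3.2 A Weighted Sum with Small Global Sensitivity

For a set $I$ of records, let $f_I\in\mathcal F$ minimize $\sum_{I\cap T}\{z_i-f(x_i)\}^2$ to within one. Define
$$\Theta(I)=\sum_{i\in I\cap S}u_iw(f_I(x_i))+\sum_{i\in I\cap T}\hat m_{I,i}\,w'(f_I(x_i))\{z_i-f_I(x_i)\}.$$
Let $\Lambda=C_0L^{3/2}$ for a large universal constant $C_0$. For a dataset $\mathbf D$, put
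$$F(\mathbf D)=\min_{I\subseteq\mathbf D}\ \max_{J\subseteq I}\ \{2\Theta(J)-\Lambda|I\setminus J|+\Lambda|\mathbf D\setminus I|\}.\tag{4}$$

**Theorem 3.4.** *(i) On every dataset, adding or deleting one record changes $F$ by at most $\Lambda$.*

*(ii) Under (A1) and (A2), with probability at least $1-CL/n^2$,*
$$\Big|F-\sum_im_i^*w(\eta_i)\Big|\le C\Big\{\Big(L\sum_iw(\eta_i)\Big)^{1/2}+L^2d\Big\}.$$

The proof is in Section 7.3. By rescaling, the theorem applies to any nonnegative $w$ for which $w,w',w''$ are bounded by a universal constant.

### 3.3 Thinning and the Choice of Trimming Level

Fix a smooth $\chi\ge0$, supported on $[-1,1]$, whose integer translates sum to one. Let $\ell(e)=\log_2\{e/(1-e)\}$. For integers $|j|\le L$, define
$$\chi_j=\chi(\ell(e)-j),\qquad e_j=\frac{2^j}{1+2^j},\qquad W_j=W(e_j),$$
$$\theta_j=E[t\chi_j(\mu_1-\mu_0)],\qquad \kappa_j=E[t\chi_j].$$
We call the support of $\chi_j$ band $j$. On it, $W_j/2\le W\le2W_j$.

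To estimate $\theta_j$ and $\kappa_j$, keep each treated record with probability $1-e_j$ and each control with probability $e_j$. This requires no knowledge of $e$. Among kept records, the propensity score is
$$\eta=\frac{e(1-e_j)}{e(1-e_j)+(1-e)e_j},$$
and band $j$ maps into $[1/3,2/3]$. The map $e\mapsto\eta$ has Lipschitz constant $2^{|j|}\le2n$, so the image $\mathcal F_j$ of $\mathcal E$ has size at most $d$.

Define two functions of $\eta$, both zero outside the band:
$$w_{j1}(\eta)=\chi_j\,\frac W{W_j}\,\frac{1-e}{1-e_j},\qquad w_{j0}(\eta)=\chi_j\,\frac W{W_j}\,\frac e{e_j}.$$
With $\Delta=e_j\eta+(1-e_j)(1-\eta)$, we have $e/e_j=\eta/\Delta$, $(1-e)/(1-e_j)=(1-\eta)/\Delta$ and $\chi_j=\chi(\ell(\eta))$. The ratio $W/W_j$ is a product of powers of the first two expressions. Since $\eta,\Delta\in[1/3,2/3]$ on the band, both functions and their first two derivatives are bounded by a universal constant. Theorem 3.4 therefore applies with one $\Lambda\ge1$ in every band. Moreover,
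$$W_j\,E[1(\text{kept})\,zy\,w_{j1}(\eta)]=E[t\chi_j\mu_1].\tag{5}$$
The same identity holds with $\big((1-z)y,\,w_{j0},\,\mu_0\big)$ or $(z,\,w_{j1},\,1)$ in place of $(zy,\,w_{j1},\,\mu_1)$.

**Algorithm 1.** Let $K=L^4(d+1/\epsilon)$, and let $C_1$ be a large universal constant.

1. For each $|j|\le L$, thin the data as above and attach fair coins $r_i$. Using the class $\mathcal F_j$, compute (4) for $(u,w)=(zy,w_{j1})$, $((1-z)y,w_{j0})$ and $(z,w_{j1})$. Also compute $\sum_it(z_i)$ from the full data.
2. Add independent Laplace noise of scale $16L\Lambda/\epsilon$ to each statistic. Call the results $F_{j1},F_{j0},F_{j*}$ and $F_*$.
3. Set $\hat\theta_j=W_j(F_{j1}-F_{j0})/n$, $\hat\kappa_j=W_jF_{j*}/n$ and $\delta_j=C_1\{\sqrt{LW_j(\hat\kappa_j)_+/n}+KW_j/n\}$.
4. For the ATE, ATT or ATC, set $\hat\kappa=F_*/n$ and $\delta=C_1\{\sqrt{L\hat\kappa_+/n}+K/n\}$. For the ATO, set $\hat\kappa=\sum_j\hat\kappa_j$ and $\delta=\sum_j\delta_j+1/n$.
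5. For $0<a\le1$, let $J_a=\{j:W_j\le2/a\}$ and $H(a)=\hat\kappa+2\delta-\sum_{j\in J_a}(\hat\kappa_j-\delta_j)$. Choose $\hat a$ to minimize $H$.
6. Report the interval $\{\sum_{j\in J_{\hat a}}\hat\theta_j\pm H(\hat a)\}/\hat\kappa$, intersected with $[-1,1]$. If $\hat\kappa\le0$ or this set is empty, report $[-1,1]$.

**Theorem 3.5.** *Algorithm 1 is $\epsilon$-DP.*

*Proof.* Condition on the coins and on the uniform variables used for thinning. Replacing one record deletes at most one record from each thinned dataset and adds at most one. By Theorem 3.4(i), each statistic changes by at most $2\Lambda$. There are $6L+4\le8L$ statistics, each released with budget $\epsilon/(8L)$. Steps 3 to 6 are post-processing. ∎

### 3.4 Theoretical Study of the Interval

**Theorem 3.6.** *Let $\mathcal E$ have dimension at most $d$. Under every distribution in $\mathcal P(\mathcal E)$, with probability at least $1-C/n$, the interval from Algorithm 1 contains $\tau$ and has length at most*
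$$\frac C\kappa\inf_{0<a\le1}\Big\{b(a)+L\sqrt{\frac{v(a)}n}+L^5\,\frac{d+1/\epsilon}{na}\Big\}.\tag{6}$$
*In particular, its length is at most $CL^5\{\sigma+\rho(d)+\rho(1/\epsilon)\}$. These conclusions persist if an adversary inspects the sample and replaces up to $d+1/\epsilon$ records.*

The proof is in Section 7.4. The algorithm is told nothing about the overlap. The theorem also covers distributions with $e\in\{0,1\}$ on part of the target population, where $\tau$ is only partially identified.

## 4 Lower Bounds

### 4.1 Necessity of the Three Terms

**Theorem 4.1.** *Let $P$ be any distribution with $\mu_0,\mu_1\in[1/4,3/4]$, and let $e$ be its propensity score. Every $\epsilon$-DP interval that is valid on $\mathcal P(\{e\})$ has expected length at least $\max\{\sigma,\rho(1/\epsilon)\}/20$ under $P$.*

*Proof.* We use the two-point argument of Low (1997). Given $h$, form $P'$ by adding $h/10$ to $\mu_1$ where $e\le1/2$, and subtracting $h/10$ from $\mu_0$ elsewhere. This raises $\tau$ by $E[th]/(10\kappa)$.

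For one observed record, the total variation distance is at most $E[e(1-e)h]/5$, and the chi-squared divergence is at most $E[e(1-e)h^2]/9$. If $h$ is feasible for $\rho(1/\epsilon)$, the output laws are within distance $0.4$ by (2). If $h$ is feasible for $\sigma$, the same holds by Pinsker's inequality. In either case, under $P$ the interval contains both values of $\tau$ with probability at least $1/2$. ∎

Thus, whenever $\rho(d)$ does not dominate, Algorithm 1 is optimal up to logarithms at each such distribution separately. This includes every model of fixed pseudo-dimension. A competitor could not do better by more than logarithmic factors even if it knew the propensity score.

The remaining term cannot be removed in general, whatever the pattern of overlap.

**Theorem 4.2.** *Consider the ATE, any distribution $P$ and any integer $k\ge1$. After independent noise covariates are appended to $x$, there is a model $\mathcal E\ni e$ of dimension at most $Ck\log n$ with the following property. Every interval valid on $\mathcal P(\mathcal E)$, private or not, has expected length at least $\rho(k)/C$ under $P$.*

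The proof is in Section 7.5. By concavity, $\rho(k)$ is within a logarithmic factor of $\rho(Ck\log n)$. Under strict overlap, Zeng et al. (2024) prove a related non-private bound of order $p/(n\log n)$ for a covariate with $p$ categories.

### 4.2 The Computational Price of Privacy

A valid interval must be wide when treatment is a deterministic function of the covariates. Privacy forces it to stay wide when treatment is nearly such a function, and near-determinism can be hard to detect. We use two cryptographic assumptions. In each, distinguishing means doing so from independent samples, with advantage at least $1/4$, for all large $q$.

**(H1)** *Low-noise learning parity with noise* (see Brakerski et al., 2018). Fix $0<\nu<1$. Let $x$ and a secret $s$ be uniform on $\{0,1\}^q$. Let $z$ be $\langle s,x\rangle\bmod2$, flipped with probability $q^{\nu-1}$. No polynomial-time algorithm distinguishes such pairs $(x,z)$ from pairs in which $z$ is an independent fair coin.

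**(H2)** *Subexponential continuous learning with errors* (see Bruna et al., 2021). Fix any $c>0$. Let $g\sim N(0,I_q)$, let a secret $s$ be uniform on the unit sphere, and let $V=2\sqrt q\langle s,g\rangle+N(0,q^{-2c})\bmod1$. No algorithm running in time $\exp(q^{2/3})$ distinguishes such pairs $(g,V)$ from pairs in which $V$ is independent and uniform.

**Theorem 4.3.** *In each setting below, let $P_0$ make $z,y(0),y(1)$ independent fair coins, independent of $x$. No polynomial-time $\epsilon$-DP interval for the ATE can, for all large $q$, be valid on $\mathcal P(\mathcal E)$ and have length below one with probability at least $1/2$ under $P_0$.*

*(a) Assume (H1). Here $x$ is uniform on $\{0,1\}^q$, and $\mathcal E$ consists of the parity functions and the constant $1/2$. The sample size $n$ is polynomial in $q$, and $n\epsilon\le q^{1-\nu}/100$.*

*(b) Assume (H2). Here $x\in\mathbb R^p$ lists the monomials in $g$ of degree at most $9q^{3/5}$, and $\mathcal E$ is logistic regression on $x$. Also $n=p^3$ and $n\epsilon=\log^An$, for any fixed $A>5$.*

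The proof is in Section 7.6. In both settings Algorithm 1 has length tending to zero under $P_0$, so no polynomial-time method can match Theorem 3.6.

Part (a), where $d=q+1$, is nearly sharp. Without privacy, Gaussian elimination rules out all parities once $n\ge q+10$, and a Hoeffding interval with $e=1/2$ can then be reported. With privacy, a noisy vote over $C/\epsilon$ disjoint subsets does the same once $n$ exceeds a large multiple of $q/\epsilon$. In this model, the product $d/\epsilon$ paid by subsample and aggregate is essentially the price of efficient computation.

## 5 Illustrations

**Trimming level.** Consider the ATE, and suppose $P\{e(1-e)\le a\}\asymp a^\alpha$ for some $\alpha>0$. Then $b(a)\asymp a^\alpha$ and $v(a)\lesssim(1+a^{\alpha-1})\log(2/a)$. Put $\lambda=d+1/\epsilon\le n$. Up to logarithms, (6) is of order
$$n^{-1/2}+(\lambda/n)^{\alpha/(1+\alpha)},\qquad\text{attained at }a\asymp(\lambda/n)^{1/(1+\alpha)}.$$
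The region trimmed at this level holds about $\lambda$ units of the rarer arm. So the right level depends on $n$, $\epsilon$ and the model.

Suppose also that the outcomes are nondegenerate and $d$ is of logarithmic order. By Theorem 4.1, root-$n$ length is attainable, up to logarithms, exactly when $\alpha\ge1$ and $\epsilon\gtrsim n^{-(\alpha-1)/(2\alpha)}$. The familiar threshold $\epsilon\gtrsim n^{-1/2}$ is recovered as $\alpha\to\infty$.

**Target population.** Let $n_O=nE[e(1-e)]$. For the ATO, taking $a=1/2$ in (6) gives length
$$n_O^{-1/2}+(d+1/\epsilon)/n_O$$
up to logarithms. The proof of Theorem 4.1 applies to any tilting function $t(x)\ge0$. With constant $h$, it shows that every target population requires length of order at least $\min\{1,\,n_O^{-1/2}+1/(n_O\epsilon)\}$. Hence, when $d\le\sqrt{n_O}+1/\epsilon$, the overlap population is optimal up to logarithms. This is a private counterpart of the variance optimality of overlap weights (Li et al., 2018).

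## 6 Concluding Remarks

Up to logarithms, privacy costs the part of the target population represented by the $1/\epsilon$ most heavily weighted participants. Estimating the propensity score costs at most the part represented by $d$ of them. Neither a partition into many subsets nor a trimming level fixed in advance is statistically necessary.

Algorithm 1 establishes what is attainable and is not a practical procedure. Its constants are large, and we do not know which logarithmic factors are necessary. Its coverage relies on the propensity model, apart from the contamination allowed in Theorem 3.6. Outcome regressions are unrestricted here, and an outcome model could shorten intervals by extrapolation. For logistic regression, Theorem 4.3 rules out a polylogarithmic privacy overhead in polynomial time, but the best polynomial-time dependence on $p$ remains open.

## 7 Appendix

### 7.1 Proof of Lemma 2.1

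For any $h$ and $a$, $E[th]\le b(a)+E[th\,1(W<1/a)]$. If $h$ is feasible for $\rho(\lambda)$, the last term is at most $\lambda/(na)$. If $h$ is feasible for $\sigma$, it is at most $\sqrt{v(a)/n}$ by Cauchy–Schwarz. This proves the first inequality.

For the second, note that $E[e(1-e)]\le\kappa$. If $\lambda\ge n\kappa$, then $\rho(\lambda)=1$ and we are done. Otherwise put $U=\kappa\max\{\sigma,\rho(\lambda)\}$. The constant $h=\lambda/(n\kappa)$ shows that $U\ge\lambda/n$.

Let $A(a)=E[t\min(1,aW)]=b(a)+av(a)$. This function is continuous and $A(1)=\kappa>1/n$, so some $a_1$ satisfies $a_1A(a_1)=1/n$. The function $h=\min(1,a_1W)$ satisfies $e(1-e)h^2\le a_1th$ and is therefore feasible for $\sigma$. Hence $A(a_1)\le U$. It follows that $b(a_1)\le U$ and $v(a_1)/n\le A(a_1)^2\le U^2$.

Let $a_2=\lambda/(2nU)\le1/2$. If $b(a_2)>U$, then $h=\min\{1,2U/b(a_2)\}\,1(W\ge1/a_2)$ is feasible for $\rho(\lambda)$ and has $E[th]>U$, a contradiction. So $b(a_2)\le U$. Since $v$ is nonincreasing, the choice $a=\max(a_1,a_2)$ gives $\kappa R(\lambda)\le U+U+2U$. ∎

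### 7.2 Proof of Lemma 3.1

Fix a vector $g$ with entries in $[-1,1]$. The variables
$$Y_i=\pm g_i\{(1-r_i)u_i-r_im_i^*\}-cr_ig_i^2$$
are independent, have means $-cg_i^2/2$, and lie in intervals of length $3|g_i|$. Hoeffding's lemma gives
$$E\exp(cY_i/4)\le\exp(-c^2g_i^2/8+9c^2g_i^2/128)\le1 .$$
Thus $P(\sum_iY_i>12D/c)\le\exp(-3D)$. A union bound over the net and both signs gives failure probability at most $2\exp(-2D)\le2/n^2$. Passing from the net to the class changes $\sum_iY_i$ by at most $4D$.

For the second claim, condition on the coins and the records in $S$. Repeat the argument with $Y_i=\pm\xi_im_ig_i-cg_i^2$ for $i\in T$. ∎

### 7.3 Proof of Theorem 3.4

(i) Let $U(I)=\max_{J\subseteq I}\{2\Theta(J)-\Lambda|I\setminus J|\}$, so that $F(\mathbf D)=\min_{I}\{U(I)+\Lambda|\mathbf D\setminus I|\}$. Let $i$ be a record of $\mathbf D$. Restricting the minimum to sets without $i$ gives $F(\mathbf D)\le F(\mathbf D\setminus i)+\Lambda$. Every $I$ satisfies $U(I)\ge U(I\setminus i)-\Lambda$, which gives $F(\mathbf D)\ge F(\mathbf D\setminus i)-\Lambda$.

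(ii) Define
$$\Theta^*=\sum_{i\in S}u_iw(\eta_i)+\langle\xi,\hat m\,w'(\eta)\rangle .$$
We claim that with probability at least $1-CL/n^2$, simultaneously for all $k$ and all $I$ omitting $k$ records,
$$|\Theta(I)-\Theta^*|\le CL^2d+CL^{3/2}k.\tag{7}$$

Write $f=f_I$. Its residual sum of squares over $T$ exceeds that of $\eta$ by at most $k+1$. Hence $\|f-\eta\|^2\le2\langle\xi,f-\eta\rangle+k+1$. Lemma 3.1 for the class $\mathcal F-\eta$, with $m=1$ and $c=1/4$, gives
$$\|f-\eta\|^2\le C(d+k).$$

Put $h=w(f)-w(\eta)\in\mathcal G_0$ and $\tilde h=w'(f)-w'(\eta)$. Both are bounded pointwise by $|f-\eta|$. Taylor's theorem gives $|w'(f)(\eta-f)+h|\le(f-\eta)^2/2$. Therefore, up to an error of at most $k+\|f-\eta\|^2$, the difference $\Theta(I)-\Theta^*$ equals
$$\Big\{\sum_{i\in S}u_ih(x_i)-\langle\hat m,h\rangle\Big\}+\langle\xi,\hat m\tilde h\rangle+\langle\hat m_I-\hat m,\ \xi\tilde h-h\rangle+\langle\xi,(\hat m_I-\hat m)w'(\eta)\rangle .$$
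We bound the absolute values of these four terms in order.

- The first is at most $C(L^2d+k)$, by Theorem 3.3(ii).
- The second is at most $C(d+k)$, by Lemma 3.1 for the class $w'(\mathcal F)-w'(\eta)$.
- The third is at most $24L\sqrt k\,\|f-\eta\|\le CL(d+k)$, by Theorem 3.3(i).
- For the fourth, condition on the coins and the records in $S$, which fixes every $\hat m_I$. The term vanishes when $k=0$. For $k\ge1$, Hoeffding's inequality bounds it by $12L\sqrt k\,\sqrt{1.5\,k\log n}$, except with probability $2n^{-3k}$. At most $n^k$ sets omit $k$ records, so the total failure probability is at most $4/n^2$.

This proves (7). Choose $C_0$ to be at least twice the constant in (7). Taking $I=\mathbf D$ in (4) then gives $F\le2\Theta^*+CL^2d$. Taking $J=I$ gives $F\ge2\Theta^*-CL^2d$.

It remains to compare $2\Theta^*$ with its mean $\sum_im_i^*w(\eta_i)$. We have $w^2\le w$. We also have $(w')^2\le2w$, because $w\ge0$ and $|w''|\le1$ on $\mathbb R$. Apply Hoeffding's inequality to the first sum in $\Theta^*$, and conditionally to the second. Each deviation is at most $C\{L\sum_iw(\eta_i)\}^{1/2}$, except with probability $2/n^2$. ∎

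### 7.4 Proof of Theorem 3.6

*Errors within a band.* Condition on which records are kept for band $j$ and on their covariates. Then (A1) and (A2) hold, so Theorem 3.4 applies.

Unconditionally, $\sum_im_i^*w(\eta_i)$ and $\sum_iw(\eta_i)$ are sums of $n$ independent, bounded, nonnegative terms, with discarded records contributing zero. By (5), the mean of the first is $n/W_j$ times $E[t\chi_j\mu_1]$, $E[t\chi_j\mu_0]$ or $\kappa_j$, according to the statistic. The mean of the second is at most $3n\kappa_j/W_j$, because $\eta\in[1/3,2/3]$ on the band. Bernstein's inequality controls both sums.

All Laplace variables are at most $CK$ in absolute value, except with probability $CL/n^2$. Replacing $d+1/\epsilon$ records also moves each statistic by at most $CK$. Thus, with probability at least $1-CL^2/n^2\ge1-C/n$, every $j$ satisfies
$$|\hat\theta_j-\theta_j|+|\hat\kappa_j-\kappa_j|\le C\{\sqrt{LW_j\kappa_j/n}+KW_j/n\}.$$
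This implies $\kappa_j\le2(\hat\kappa_j)_++CKW_j/n$ and $(\hat\kappa_j)_+\le2\kappa_j+CKW_j/n$. For $C_1$ large enough,
$$|\hat\theta_j-\theta_j|+|\hat\kappa_j-\kappa_j|\le\delta_j\le C\{\sqrt{LW_j\kappa_j/n}+KW_j/n\}.\tag{8}$$

*The denominator.* For the ATE, ATT and ATC, $E[t(z)]=\kappa$, and the same argument applies to $F_*$. For the ATO, $W_j=1$, and $0\le\kappa-\sum_j\kappa_j\le1/n$ because $e(1-e)\le1/n$ when $|\ell(e)|\ge L$. In all four cases,
$$|\hat\kappa-\kappa|\le\delta\le CL\{\sqrt{\kappa/n}+K/n\}.\tag{9}$$

*Coverage.* Since $|\mu_1-\mu_0|\le1$, we have $|\theta-\sum_{J_a}\theta_j|\le\kappa-\sum_{J_a}\kappa_j$. By (8) and (9), simultaneously for all $a$,
$$\Big|\sum_{J_a}\hat\theta_j-\tau\hat\kappa\Big|\le\sum_{J_a}|\hat\theta_j-\theta_j|+\kappa-\sum_{J_a}\kappa_j+\delta\le H(a).$$
So the reported interval contains $\tau$. The display also shows that $H(a)\ge\delta$.

*Length.* If $\delta\le\kappa/2$, then $\hat\kappa\ge\kappa/2$. Otherwise the length is at most $2\le4\delta/\kappa$. In both cases it is at most $4H(a)/\kappa$ for every $a$, and
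$$H(a)\le\kappa-\sum_{J_a}\kappa_j+3\delta+2\sum_{J_a}\delta_j .$$

If $W<1/a$ and $|\ell(e)|\le L$, every band with $\chi_j>0$ belongs to $J_a$. If $W<1/a$ and $|\ell(e)|>L$, then $t=We(1-e)\le1/(na)$. Hence
$$\kappa-\sum_{J_a}\kappa_j\le b(a)+1/(na).$$

Next, $\sum_{J_a}W_j\kappa_j\le2E[t\min(W,1/a)]=2\{v(a)+b(a)/a\}$. Also $\kappa\le v(a)+b(a)/a$, since $W\ge1$. Cauchy–Schwarz over the $2L+1$ bands gives
$$\delta+\sum_{J_a}\delta_j\le CL\Big\{\sqrt{\frac{v(a)+b(a)/a}n}+\frac K{na}\Big\}.$$
Using $L\sqrt{b(a)/(na)}\le b(a)+L^2/(na)$ yields (6). The second bound follows from Lemma 2.1, subadditivity of $\rho$, and the fact that the length never exceeds two. ∎

### 7.5 Proof of Theorem 4.2

Take $h$ feasible for $\rho(k)$ with $Eh\ge\rho(k)/2$. After exchanging the arms if necessary, $E[h\,1(e\le1/2)]\ge\rho(k)/4$. Append a uniform covariate, and use it to form a set $A$ with conditional probability $h\,1(e\le1/2)/20$. Then
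$$P(A)\ge\rho(k)/80,\qquad nP(A,z=1)\le k/10 .$$

Append also a pair $(c,s)$, uniform on $\{1,\dots,N\}\times\{0,1\}$, where $N\in[5n^2,10n^2]$ is a power of two. Let $\phi:\{1,\dots,N\}\to\{0,1\}$ be one bit of a random polynomial of degree below $k$ over the field with $N$ elements. Its values at any $k$ distinct points are independent fair coins, and there are at most $N^k$ choices of $\phi$.

Define an observed-data law $P_\phi$ by its density relative to $P$. The density is $2\cdot1\{s=\phi(c)\}$ on $A\cap\{z=1\}$ and one elsewhere. Let $\mathcal E$ consist of $e$ and the propensity scores of all the $P_\phi$. Its dimension is at most $Ck\log n$.

Under $P_\phi$, nobody in $A\cap\{s\ne\phi(c)\}$ is treated, and this set has probability at least $P(A)/4$. Setting $\mu_1$ to zero or to one there leaves the observed law unchanged. A valid interval thus has length at least $P(A)/4$ with probability at least $0.9$ under every $P_\phi$.

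Consider the event that at most $k$ treated records fall in $A$ and that they have distinct values of $c$. It has probability at least $0.8$ under $P$. On this event, the likelihood ratio of the sample, averaged over $\phi$, is exactly one. The mixture of the $P_\phi^n$ is therefore within total variation distance $0.2$ of $P^n$. So under $P$, the length is at least $\rho(k)/320$ with probability at least $0.7$. ∎

### 7.6 Proof of Theorem 4.3

The use of privacy to transfer hardness from noisy problems follows Georgiev and Hopkins (2022). The polynomial approximation in (b) follows Diakonikolas et al. (2022) and Tiegel (2023).

Let $f$ be a $\{0,1\}$-valued function that is an almost sure limit of members of $\mathcal E$. Let $P_f$ be the observed law with $z=f(x)$ and $y$ an independent fair coin. Give the arm $f(x)$ outcome probability $1/2$. The other arm's probability can be chosen so that $\mu_1-\mu_0\equiv1/2$, or so that $\mu_1-\mu_0\equiv-1/2$. For either choice, the observed laws converge to $P_f$ in total variation as the propensity score tends to $f$.

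Under $P_f$, a valid interval therefore contains both $1/2$ and $-1/2$ with probability at least $0.9$. By (2), it has length at least one with probability at least $0.88$ under any law within distance $1/(100n\epsilon)$ of $P_f$.

(a) Append an independent fair coin $y$ to each sample in (H1). The noisy parity law is within $q^{\nu-1}\le1/(100n\epsilon)$ of $P_f$, where $f$ is the secret parity. The other law is the observed law of $P_0$. If the interval were shorter than one with probability $1/2$ under $P_0$, its length would distinguish the two with advantage at least $0.38$. This contradicts (H1).

(b) Take $c=A+1$ in (H2), set $z=1(V<1/2)$, and append a fair coin $y$. On $|\langle s,g\rangle|\le q^{1/10}$, the noiseless version of $z$ changes value at most $9q^{3/5}$ times as a function of $\langle s,g\rangle$. It therefore agrees there, almost surely, with $f=1(\beta^\top x>0)$ for some $\beta\ne0$. This $f$ is an almost sure limit of logistic scores.

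The variable $2\sqrt q\langle s,g\rangle\bmod1$ has bounded density, so $P(z\ne f)=O(q^{-A-1})$. Since $\log n=O(q^{3/5}\log q)$, this probability is below $1/(100n\epsilon)$ for large $q$. Also, any time polynomial in $n$ is eventually below $\exp(q^{2/3})$. When $V$ is independent and uniform, the records follow the observed law of $P_0$. The length of the interval would again distinguish the two cases, contradicting (H2). ∎
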